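# Optimal symmetric polling sets and the cost of projection in Riemannian direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evaluation bounds for direct search on an $m$-dimensional manifold are proportional to the complexity measure of the polling sets, which combines their cardinality and their cosine measure. Cavarretta, Goyens, Royer and Yger used this quantity to compare intrinsic and projected coordinate directions on the sphere. Their study leaves open which polling sets are best, and what happens on other manifolds.

In this paper, we show that projected coordinate directions on spheres are the building blocks of optimal symmetric polling sets. We find the unique symmetric positive spanning set of $2(m+r)$ vectors with largest cosine measure when $r=1$, when $2r$ divides $m$, and when $m\ge 1000r^2$. This solves the problem of covering a sphere by $m+r$ antipodal pairs of equal caps in these cases. We also classify the symmetric sets of least complexity measure. Finally, we prove that every polling rule that depends continuously on the tangent space in $\mathbb R^n$ has worst-case complexity measure of order at least $nm$. Projected coordinate directions attain this order.

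## 1 Introduction

A directional direct-search method evaluates its objective along the vectors of a positive spanning set (PSS) $D$. It finds an $\varepsilon$-stationary point of a smooth function in $\mathcal O(\mathrm{cm}(D)^{-2}\varepsilon^{-2})$ iterations, each costing at most $|D|$ evaluations, where $\mathrm{cm}(D)$ is the cosine measure [14]. One would therefore like to maximize the cosine measure for a given cardinality, and to minimize the product $|D|\,\mathrm{cm}(D)^{-2}$. In $\mathbb R^m$, coordinate directions give the value $2m^2$ for this product, and the order $m^2$ is optimal [6].

Exact answers are rare, because maximizing the cosine measure amounts to covering a sphere by equal caps of least radius. Optimal sets are known for $m+1$ and $m+2$ vectors [2], and within several classes of positive bases [8, 13]. For $2m$ vectors, coordinate directions were shown to be optimal among symmetric sets by Borodachov [3], and recently among all sets by Ivanov [9]. To our knowledge, optimal sets with more than $2m$ vectors have only been identified in small dimensions; see [7] for a discussion of candidates. For symmetric sets of $2N$ vectors, a theorem of Ball and Prodromou [1] implies the bound $\mathrm{cm}(D)\le\sqrt N/m$.

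Sets with more than $2m$ vectors arise naturally on a submanifold of $\mathbb R^n$, when an ambient PSS is projected onto the tangent spaces [10]. Cavarretta et al. [4] named $|D|\,\mathrm{cm}(D)^{-2}$ the complexity measure. They showed that, on the sphere, it is larger for projected coordinate directions than for an orthonormal tangent basis and its negative. They asked about other manifolds and other PSSs. They also observed that the projected set has an unusually large cosine measure at points with an odd number of equal coordinates.

In this paper, we show that these exceptional projected sets are extremal, and we extend the comparison to all manifolds and all PSSs.

- Our main result (Theorem 3.2) states that balanced orthogonal sums of these sets uniquely maximize the cosine measure among symmetric PSSs with $2(m+r)$ vectors. It holds when $r=1$, when $2r$ divides $m$, and when $m\ge1000r^2$. Unless $2r$ divides $m$, the optimum lies strictly below the Ball–Prodromou bound.
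- We list all symmetric PSSs with complexity measure $2m^2$, the least possible value (Theorem 3.1). No PSS, symmetric or not, goes below $\frac32m^2$ (Proposition 3.1).
- In the worst case over submanifolds, no continuous polling rule improves on projected coordinate directions by more than a factor $4$ (Theorem 4.1). For symmetric rules, this factor tends to $1$ as $m/n\to0$.

Like Ivanov [9], we average over the vertices of the polar polytope. His weights are Gaussian measures of normal cones, whereas ours are the cone volumes that define the ellipsoid of Lutwak, Yang and Zhang [12]. The main new step is Lemma 3.3, which extracts blocks of odd size from the edges at a typical vertex. Proposition 3.1 adapts the random walk of Lovett and Meka [11], and Theorem 4.1 uses a Borsuk–Ulam theorem of Chan, Chen, Frick and Hull [5].

Section 2 recalls the two measures and defines our polling sets. Section 3 proves their optimality. Section 4 treats intrinsic and projected polling on general manifolds, and Section 5 discusses what remains open.

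**Notations:** The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones. The pseudoinverse of a matrix $X$ is $X^+$, and $\mathrm{Diag}(X)$ is the diagonal matrix with the same diagonal as $X$. The orthogonal projection onto a subspace $F$ is $\mathrm{proj}_F$.

## 2 Polling sets and their quality

### 2.1 Background on cosine and complexity measures

**Definition 2.1.** The *cosine measure* of a finite set $D\subset\mathbb R^m\setminus\{0\}$ is
$$\mathrm{cm}(D)=\min_{\|v\|=1}\ \max_{d\in D}\frac{\langle d,v\rangle}{\|d\|}.$$
The set is a PSS if $\mathrm{cm}(D)>0$. Its *complexity measure* is then $\chi(D)=|D|\,\mathrm{cm}(D)^{-2}$. It is *symmetric* if $D=-D$.

Two PSSs are *equivalent* if, after normalizing their vectors, they differ by a linear isometry. We write $D_\oplus=\{\pm e_1,\dots,\pm e_m\}$. By homogeneity, every PSS satisfies
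$$\mathrm{cm}(D)^{-2}=\max\big\{\|x\|^2:\ \langle d,x\rangle\le\|d\|\ \text{ for all } d\in D\big\}.\tag{2.1}$$
The *orthogonal sum* $D\oplus D'$ is the union of copies of $D$ and $D'$ placed in orthogonal subspaces. The polytope in (2.1) is then a product, so $\mathrm{cm}^{-2}$ is additive under orthogonal sums.

On a Riemannian manifold $\mathcal M$, we follow [4]. For a family $\mathcal D=(D_x)_{x\in\mathcal M}$ of finite subsets of the tangent spaces, let
$$\mathrm{cm}_{\mathcal M}(\mathcal D)=\inf_x\mathrm{cm}(D_x),\qquad \chi_{\mathcal M}(\mathcal D)=\Big(\sup_x|D_x|\Big)\,\mathrm{cm}_{\mathcal M}(\mathcal D)^{-2}.$$
An *intrinsic* PSS uses an isometric copy of a fixed PSS of $\mathbb R^m$ in each tangent space. When $\mathcal M\subset\mathbb R^n$, the *projected* PSS $\mathcal P(D)$ uses the normalized nonzero projections of a PSS $D$ of $\mathbb R^n$.

### 2.2 Building PSSs from the sphere manifold

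**Example 2.1.** Let $k\ge3$ be odd. Project $\pm e_1,\dots,\pm e_k$ onto the tangent space of $\mathbb S^{k-1}$ at $\mathbf 1/\sqrt k$, and normalize. The resulting set $S_k$ consists of the vertices of a regular simplex in dimension $k-1$ and their negatives. By [4, Theorem 5.1],
$$|S_k|=2k,\qquad \mathrm{cm}(S_k)^{-2}=k-2+\frac1k .$$

**Definition 2.2.** Let $1\le r\le m/2$. Choose odd integers $k_1,\dots,k_r\ge3$ that differ pairwise by at most $2$ and satisfy $\sum_a(k_a-1)=2\lfloor m/2\rfloor$. Let $D(m,r)$ be $S_{k_1}\oplus\dots\oplus S_{k_r}$, with one further orthogonal pair $\{\pm e\}$ when $m$ is odd.

This is a symmetric PSS of $\mathbb R^m$ with $2(m+r)$ vectors, and
$$\rho(m,r):=\mathrm{cm}(D(m,r))^{-2}=m-r+\sum_{a=1}^r\frac1{k_a}.$$

**Lemma 2.1.** Let $1\le r\le m/2$ and $N=m+r$. Then
$$0\le\rho(m,r)-\frac{m^2}{N}\le\frac{r^2}{m^2}\Big(1+\frac{r^2}{m}\Big),$$
with equality on the left exactly when $2r$ divides $m$.

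**Proof.** Let $\bar k$ be the mean of the $k_a$. Then $r\bar k$ equals $N$ for even $m$ and $N-1$ for odd $m$. Since $m^2/N=m-r+r^2/N$,
$$\rho(m,r)-\frac{m^2}N=\sum_a\frac{(k_a-\bar k)^2}{k_a\bar k^2}+\Big(\frac r{\bar k}-\frac{r^2}N\Big).$$
Both terms are nonnegative, and both vanish exactly when $2r$ divides $m$. The second is at most $r^2/m^2$.

For the first, put $y=m/r\ge2$ and $h=1-1/r$. We have $k_a\ge y-h$ and $\bar k\ge y+h$, so $k_a\bar k^2\ge(y+h)(y^2-h^2)\ge y^3$. As $\sum_a(k_a-\bar k)^2\le r$, the first term is at most $r^4/m^3$. $\square$

## 3 Optimality analysis

### 3.1 Setting and intermediate lemmas

Let $D=\{\pm u_1,\dots,\pm u_N\}$ be a symmetric PSS of $\mathbb R^m$, with $N=m+r$. We normalize the $u_i$, allowing repetitions. Let $U\in\mathbb R^{N\times m}$ have rows $u_i^\top$, let $H$ be its range, and let $\Pi=UU^+$ be the projector onto $H$. Setting $t=Ux$ in (2.1) gives
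$$R^2:=\mathrm{cm}(D)^{-2}=\max_{t\in P}\|U^+t\|^2,\qquad P:=H\cap[-1,1]^N .$$

We bound this maximum from below by means of a random point of $P$. Call an $N\times m$ matrix *generic* if any $m$ of its rows are independent and no point of its polytope $P$ has more than $m$ coordinates equal to $\pm1$. Generic matrices are dense.

For generic $U$, each vertex $t$ of $P$ has a set $J$ of exactly $m$ coordinates equal to $\pm1$. We write
$$t=\sigma+\tau,$$
where $\sigma\in\{0,\pm1\}^N$ has support $J$ and $\tau$ vanishes on $J$. We draw the vertex $t$ with probability $\pi(t)$ proportional to $|\det U_J|$, where $U_J$ consists of the rows indexed by $J$.

For arbitrary $U$, take generic matrices converging to $U$ and index their vertices by $\sigma$. Along a subsequence, the finitely many probabilities and vectors $\tau$ converge. The limit is a random point $t=\sigma+\tau$ of $P$, where $\sigma$ has $m$ entries equal to $\pm1$ and $\tau$ vanishes on those entries. In both cases, we set
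$$\beta=\mathbb E\|\tau\|^2,\qquad A=(\mathbb E\,tt^\top)^{1/2}.$$
Lemmas 3.1 and 3.3 do not use the normalization of the rows, so they also apply to the approximating matrices.

**Lemma 3.1.** We have $\mathbb E[t\sigma^\top]\,\Pi=\Pi$, as well as $\|A-\Pi\|_F^2\le\beta$ and $\operatorname{tr}A\ge m$. If $\operatorname{tr}A\le m+\frac12$, then
$$\|A\|_{\rm op}\le2,\qquad\|A-\Pi\|_F^2\le\tfrac49\beta,\qquad\beta\le\tfrac{18}5(\operatorname{tr}A-m).\tag{3.1}$$

**Proof.** It suffices to prove the identity for generic $U$. The facets of $K=\mathrm{conv}\{\pm u_i\}$ correspond to the vertices $t=Ux$ of $P$. The facet for $t$ is the simplex with vertices $\sigma_ju_j$, $j\in J$. It has outer normal $x/\|x\|$, distance $1/\|x\|$ from the origin, and centroid $U^\top\sigma/m$.

The cone over this facet has volume $|\det U_J|/m!=\pi(t)\,\mathrm{vol}(K)$, so the facet has area $m\|x\|\pi(t)\,\mathrm{vol}(K)$. The divergence theorem gives
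$$\sum_{\text{facets}}(\text{area})(\text{normal})(\text{centroid})^\top=\mathrm{vol}(K)\,I_m .$$
Hence $\mathbb E[x\sigma^\top]U=I_m$. Multiplying by $U$ on the left and $U^+$ on the right proves the identity.

Now let $h_1,\dots,h_m$ be an orthonormal basis of $H$ with $Ah_l=\lambda_lh_l$. The identity gives $\mathbb E\langle t,h_l\rangle\langle\sigma,h_l\rangle=1$. By the Cauchy–Schwarz inequality, $\lambda_l>0$ and $\mathbb E\langle\sigma,h_l\rangle^2\ge\lambda_l^{-2}$. Since $\|\sigma\|^2=m$ and $\|t\|^2=m+\|\tau\|^2$,
$$\sum_l\lambda_l^{-2}\le m,\qquad\sum_l\lambda_l^2=m+\beta .$$
The first inequality also implies $\sum_l\lambda_l^{-1}\le m$. Consequently,
$$\sum_l(\lambda_l-1)^2(1+\lambda_l^{-1})^2\le\beta,\qquad \operatorname{tr}A-m\ge\sum_l(\lambda_l+\lambda_l^{-1}-2)\ge0 .$$
This proves the two unconditional inequalities.

If $\operatorname{tr}A\le m+\frac12$, then every $\lambda_l\le2$. Thus $1+\lambda_l^{-1}\ge\frac32$ and $\|A-\Pi\|_F^2\le\frac49\beta$. The last bound follows from $2(\operatorname{tr}A-m)=\beta-\|A-\Pi\|_F^2$. $\square$

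The normalization of the polling directions enters through the next lemma.

**Lemma 3.2.** Let $X$ be a symmetric matrix with $\Pi X=X$, and let $W$ be diagonal. Then
$$\|U^+X\|_F^2\ge2\operatorname{tr}(WX)-\operatorname{tr}W^2,$$
and equality implies $X=UU^\top W$. In particular,
$$R^2\ge\mathbb E\|U^+t\|^2=\|U^+A\|_F^2\ge2\operatorname{tr}(WA)-\operatorname{tr}W^2.\tag{3.2}$$

**Proof.** The diagonal entries of $UU^\top$ equal $1$, so the difference of the two sides is $\|U^+X-U^\top W\|_F^2$. If it vanishes, multiply by $U$. $\square$

We now show that a small value of $\beta$ forces the relations among the $u_i$ to resemble those of $D(m,r)$. A *block system* is a family $f_1,\dots,f_r\in\{0,\pm1\}^N$ with disjoint supports of odd sizes $k_1,\dots,k_r$.

**Lemma 3.3.** If $m\beta<1/400$, there is a block system with $\sum_a\|\Pi f_a\|^2\le35\,m\beta$.

**Proof.** There are finitely many block systems, so by passing to the limit we may assume that $U$ is generic. Then $P$ is a simple polytope.

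*Step 1: most vertices have nearly integral neighbors.* For a vertex $t$ and $j\in J$, let $w_j\in H$ agree with $\sigma_je_j$ on $J$. The $m$ neighbors of $t$ are
$$t^j=t-\ell_jw_j=\sigma^j+\tau^j,\qquad 0<\ell_j\le2 .$$
There are two kinds of edges. In the first, coordinate $j$ changes sign, so that $\sigma-\sigma^j=2\sigma_je_j$ and $\pi(t^j)=\pi(t)$. In the second, an index $i=i(j)\notin J$ replaces $j$, and $\sigma-\sigma^j=\sigma_je_j-\sigma^j_ie_i$. In that case Cramer's rule gives
$$\frac{\pi(t^j)}{\pi(t)}=|(w_j)_i|\ge\frac{1-|\tau_i|}{2}.$$

If $\|\tau\|^2\le4\beta$, then $\|\tau\|<0.1$, and so $\pi(t)\le\frac94\pi(t^j)$ for all $j$. Each vertex is a neighbor of exactly $m$ vertices, whence
$$\sum_{t:\ \|\tau\|^2\le4\beta}\pi(t)\sum_{j\in J}\|\tau^j\|^2\le\tfrac94m\beta .$$
Call $t$ *regular* if $\|\tau\|^2\le4\beta$ and $\sum_j\|\tau^j\|^2\le9m\beta$. Two applications of Markov's inequality show that $t$ is regular with probability at least $\frac12$.

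At a regular vertex, $\|\tau^j\|<0.15$ for all $j$. The edge vectors $z_j=t-t^j$ therefore satisfy
$$z_j=\ell_j\sigma_je_j\ \text{ on }J,\qquad\ell_j\ge0.85,\qquad\|z_j\|\le2.25 .\tag{3.3}$$

*Step 2: construction of the blocks.* Fix a regular vertex. For each of the $r$ indices $i\notin J$, define
$$f_i=e_i+\sum_{j:\ i(j)=i}\sigma_j\sigma^j_i\,e_j .$$
These vectors have disjoint supports and are orthogonal to every $\sigma-\sigma^j$. Each support contains exactly one zero of $\sigma$, and exactly one zero of each $\sigma^j$. It follows that
$$\sum_i\langle f_i,z_j\rangle^2=\sum_i\langle f_i,\tau-\tau^j\rangle^2\le(\|\tau\|+\|\tau^j\|)^2 .$$
By Minkowski's inequality, the sum of the right-hand side over $j$ is at most $(2+3)^2m\beta$.

By (3.3), the matrix with columns $z_j$ has range $H$ and $m$ singular values at least $0.85$. Thus
$$\eta:=\sum_i\|\Pi f_i\|^2\le\frac{25\,m\beta}{0.85^2}\le35\,m\beta<0.09 .$$

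*Step 3: the blocks have odd size.* Lemma 3.1 gives $\|A\|_{\rm op}\le1+\sqrt\beta\le1.05$, so $\mathbb E\sum_i\langle f_i,t\rangle^2\le1.05^2\eta<\frac18$. Hence some regular vertex $t'=\sigma'+\tau'$ satisfies $|\langle f_i,t'\rangle|<\frac12$ for all $i$.

Suppose that the support of some $f_i$ contains no zero of $\sigma'$, and take $j$ in this support. Applying (3.3) at $t'$ gives
$$0.85\le|\langle f_i,z'_j\rangle|\le\|\Pi f_i\|\,\|z_j'\|\le0.3\cdot2.25,$$
which is false. As $\sigma'$ has $r$ zeros, each support contains exactly one of them.

The integer $\langle f_i,\sigma'\rangle=\langle f_i,t'\rangle-\langle f_i,\tau'\rangle$ then has absolute value below $0.6$, so it is zero. It is a sum of $k_i-1$ signs, and therefore $k_i$ is odd. $\square$

**Remark 3.1.** A block system defines the rank-$m$ projector $\Pi_0=I-\sum_af_af_a^\top/k_a$. Suppose that all $k_a\ge3$ and that $\Pi_0=UU^\top\mathrm{Diag}(\Pi_0)$. After changing the signs of some $u_i$, we have $\langle u_i,u_j\rangle=-1/(k_a-1)$ for distinct $i,j$ in block $a$, and all other distinct pairs are orthogonal. So $D$ is equivalent to the orthogonal sum of $S_{k_1},\dots,S_{k_r}$ and $N-\sum_ak_a$ pairs $\{\pm e\}$. This is how we identify the equality cases below.

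### 3.2 Main results

We begin with the complexity measure. The inequality in the next theorem also follows from [1]; our contribution is the description of the minimizers.

**Theorem 3.1.** Every symmetric PSS $D$ of $\mathbb R^m$ satisfies $\chi(D)\ge2m^2$. Equality holds if and only if $D$ is equivalent to $D_\oplus$, or to $D(m,r)$ with $2r$ dividing $m$.

**Proof.** Taking $W=(m/N)I$ in (3.2) and using Lemma 3.1, we obtain
$$R^2\ge\frac{m^2}N+\frac{2m}N(\operatorname{tr}A-m)\ge\frac{m^2}N.\tag{3.4}$$
Hence $\chi(D)=2NR^2\ge2m^2$. The set $D_\oplus$ attains this value, and so do the other listed sets by Lemma 2.1.

Suppose that equality holds. Then $\operatorname{tr}A=m$, so $\beta=0$ and $A=\Pi$ by (3.1). Lemma 3.2 gives $\Pi=(m/N)UU^\top$. If $r=0$, the matrix $U$ is orthogonal.

If $r\ge1$, Lemma 3.3 provides a block system in the $r$-dimensional space $H^\perp$, so $\Pi=\Pi_0$. All diagonal entries of $\Pi_0$ equal $m/N\in(0,1)$. The blocks therefore cover all indices and have the same odd size $N/r\ge3$. Remark 3.1 concludes the proof. $\square$

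In odd dimension, coordinate directions are thus the only minimizer. In even dimension there are several, and they share the same evaluation bound. Among them, $D(m,m/2)$ has the smallest iteration bound, namely two thirds of that of $D_\oplus$. Table 1 gives an example.

*Table 1. All symmetric PSSs of least complexity measure in $\mathbb R^{12}$.*

| PSS | $D_\oplus$ | $S_{13}$ | two copies of $S_7$ | three copies of $S_5$ | six copies of $S_3$ |
|---|---|---|---|---|---|
| cardinality | 24 | 26 | 28 | 30 | 36 |
| $\mathrm{cm}^{-2}$ | 12 | 144/13 | 72/7 | 48/5 | 8 |
| $\chi$ | 288 | 288 | 288 | 288 | 288 |

We now fix the cardinality. For $r=1$ we will use the theorem of Ball and Prodromou [1]: *for every subspace $H\subset\mathbb R^N$, some probability measure on $H\cap[-1,1]^N$ has second moment matrix at least $\Pi$ in the semidefinite order.* By convexity, every positive semidefinite quadratic form $q$ on $H$ then satisfies
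$$q(t)\ge\operatorname{tr}q\quad\text{at some vertex }t\text{ of }P.\tag{3.5}$$

**Theorem 3.2.** Let $1\le r\le m/2$, and suppose that one of the following holds:

1. $2r$ divides $m$;
2. $r=1$;
3. $m\ge1000\,r^2$.

Then every symmetric PSS $D$ of $\mathbb R^m$ with $2(m+r)$ vectors satisfies
$$\mathrm{cm}(D)\le\rho(m,r)^{-1/2},$$
with equality if and only if $D$ is equivalent to $D(m,r)$.

**Proof.** Write $\rho=\rho(m,r)$. We assume $R^2\le\rho$ and show that $D$ is equivalent to $D(m,r)$.

**Case 1** follows from Theorem 3.1 and Lemma 2.1.

**Case 2.** By Case 1, we may assume that $m\ge3$ is odd. Then $N=m+1$ and $\rho=m-1+1/m$. After changing the signs of some $u_i$, we have $H=c^\perp$ with $c\ge0$ and $\|c\|^2=m$. Set
$$s=\min_ic_i<1,\qquad g=m-\sum_ic_i^4 .$$
Consider the form $q_0(t)=\|U^+t\|^2$ on $H$. Apply (3.5), and then Lemma 3.2 with $X=\Pi$ and $W=\mathrm{Diag}(\Pi)$. This gives
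$$\rho\ge R^2\ge\operatorname{tr}q_0\ge\sum_i\Big(1-\frac{c_i^2}m\Big)^2=\rho-\frac g{m^2}.\tag{3.6}$$
In particular, $g\ge0$. Expanding the squares shows that $\sum_i(1-c_i^2)^2=1-g$. We deduce
$$g\le2s^2,\qquad\|\Pi\mathbf 1\|^2\le\|\mathbf 1-c\|^2\le\frac{1-g}{(1+s)^2}.\tag{3.7}$$

The eigenvalues $\mu_l$ of $q_0$ satisfy $\sum_l1/\mu_l=\operatorname{tr}(U^\top U)=N$. Therefore
$$\sum_l\frac{(\mu_l-m/N)^2}{\mu_l}=\operatorname{tr}q_0-\frac{m^2}N\le\frac1m-\frac1N\le\frac1{12}.$$
Since $m/N\ge\frac34$, every $\mu_l$ is at least $\frac12$. By (3.7), $s\|\Pi\mathbf 1\|^2\le\frac14$. Hence the form
$$q(t)=q_0(t)-\tfrac25\big(\|t\|^2+s\langle\mathbf 1,t\rangle^2\big)$$
is positive semidefinite on $H$.

Take a vertex $t$ given by (3.5) for this form. It has $m$ coordinates equal to $\pm1$; call the remaining coordinate $\xi$. As $m$ is odd, $\langle\mathbf 1,t\rangle-\xi$ is an odd integer. Thus $|\xi|+|\langle\mathbf 1,t\rangle|\ge1$, which implies $\xi^2+s\langle\mathbf 1,t\rangle^2\ge s/(1+s)$. Using (3.6) and (3.7), we get
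$$R^2\ge q_0(t)\ge\operatorname{tr}q_0+\frac25\Big(\frac s{1+s}-s\|\Pi\mathbf 1\|^2\Big)\ge\rho-\frac g{m^2}+\frac25\cdot\frac{s(s+g)}{(1+s)^2}.$$

Suppose that $s>0$. The last term is then positive. It is also at least $\frac3{20}g$, because $s^2\ge g/2$ and $(\frac12+s)/(1+s)^2\ge\frac38$ on $[0,1]$. Since $\frac3{20}>\frac19\ge m^{-2}$, this gives $R^2>\rho$, a contradiction.

So $s=0$ and $g=0$. One entry of $c$ is then $0$ and the others are $1$. Equality holds throughout (3.6), and we conclude by Lemma 3.2 and Remark 3.1.

**Case 3.** Let $\delta=R^2-m^2/N$. We have $N\le1.001\,m$, and Lemma 2.1 gives $m\delta\le1.001\cdot10^{-3}$. By (3.4), $\operatorname{tr}A-m\le N\delta/(2m)\le\frac12$. So (3.1) applies and yields $\beta\le2\delta$. In particular, $m\beta<1/400$. Let $f_1,\dots,f_r$ be the block system of Lemma 3.3, with sizes $k_a$.

*The blocks are large.* Taking $W=\mathrm{Diag}(A)$ in (3.2) gives $R^2\ge\sum_iA_{ii}^2$, and hence
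$$\sum_i\Big(A_{ii}-\frac{\operatorname{tr}A}N\Big)^2\le\delta .$$
Moreover, $\|A-\Pi\|_F^2\le\frac49\beta\le\delta$. The vector $(\Pi_{ii}-m/N)_i$ therefore has norm at most $2\sqrt\delta$.

The trace of a positive semidefinite matrix bounds its Rayleigh quotients. Applied to the principal submatrix of $I-\Pi$ on the support of $f_a$, this gives
$$0.91\le\frac{f_a^\top(I-\Pi)f_a}{k_a}\le\sum_{i\in\operatorname{supp}f_a}(1-\Pi_{ii})\le\frac{k_ar}N+2\sqrt{N\delta}\le\frac{k_ar}N+0.07 .$$
Thus $\nu:=\max_a1/k_a\le1.25\,r/m\le0.00125$.

As $\Pi$ and $\Pi_0$ have the same rank, the norms $\|\Pi(I-\Pi_0)\|_F$ and $\|(I-\Pi)\Pi_0\|_F$ have a common value $\zeta$. We have $\zeta^2=\sum_a\|\Pi f_a\|^2/k_a\le35\,\nu m\beta$, so
$$\nu\zeta^2\le0.055\,\beta,\qquad\nu\zeta\le0.009\sqrt\beta.\tag{3.8}$$

*Weights adapted to the blocks.* Take $W=\mathrm{Diag}(\Pi_0)=I-V$. The diagonal matrix $V$ equals $1/k_a$ on block $a$ and $0$ outside the blocks. It commutes with $\Pi_0$, and $0\preceq V\preceq\nu I$. Splitting $V=\Pi_0V+V(I-\Pi_0)$, we find
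$$\operatorname{tr}(V\Pi)\le\operatorname{tr}(V\Pi_0)+\nu\zeta^2,\qquad\|(I-\Pi)V\Pi\|_F\le2\nu\zeta .$$
Since $\operatorname{tr}(W\Pi_0)=\operatorname{tr}W^2$, the first inequality reads
$$\operatorname{tr}(W\Pi)\ge\operatorname{tr}W^2-\nu\zeta^2.\tag{3.9}$$

The vectors $\sigma$ and $\tau$ have disjoint supports, and $(I-\Pi)t=0$. Therefore
$$t^\top Wt=\sigma^\top\Pi Wt+\tau^\top(I-\Pi)Vt+\tau^\top W\tau .$$
By Lemma 3.1, the first term has expectation $\operatorname{tr}(W\Pi)$. The expectation of the second is bounded in absolute value by $\sqrt\beta\,\|(I-\Pi)VA\|_F\le4\nu\zeta\sqrt\beta$. Hence
$$\operatorname{tr}(WA^2)\ge\operatorname{tr}(W\Pi)-4\nu\zeta\sqrt\beta+(1-\nu)\beta.\tag{3.10}$$

Insert $2A=\Pi+A^2-(A-\Pi)^2$ into (3.2), and use (3.1) and (3.8)–(3.10):
$$\begin{aligned}R^2&\ge\operatorname{tr}W^2-2\nu\zeta^2-4\nu\zeta\sqrt\beta+\big(1-\nu-\tfrac49\big)\beta\\&\ge\operatorname{tr}W^2+0.4\,\beta\;=\;m-r+\sum_a\frac1{k_a}+0.4\,\beta .\end{aligned}$$

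*Conclusion.* The $k_a$ are odd, with sum at most $N$. The quantity $\sum_a1/k_a$ strictly decreases if we add $2$ to one of them, or move $2$ from a larger to a smaller one when they differ by at least $4$. Its minimum is thus attained only at the sizes of Definition 2.2.

It follows that $R^2\ge\rho+0.4\,\beta$. Our assumption then forces these sizes and $\beta=0$. So $A=\Pi=\Pi_0$ and equality holds in (3.2). Lemma 3.2 and Remark 3.1 finish the proof. $\square$

In covering terms, under any of the three hypotheses, the least radius of $m+r$ antipodal pairs of equal caps covering $\mathbb S^{m-1}$ is $\arccos\rho(m,r)^{-1/2}$. For the other values of $r\le m/2$, inequality (3.4) shows that $\mathrm{cm}(D(m,r))^{-2}$ exceeds the optimum by at most the gap in Lemma 2.1.

### 3.3 Polling sets without symmetry

Symmetry cannot be dropped from the two theorems. For even $m$, the orthogonal sum of $m/2$ regular pentagons has complexity measure $\frac54(6-2\sqrt5)m^2\approx1.91\,m^2$. For $m=4$, it has ten vectors and a larger cosine measure than $S_5$. The possible gain is nevertheless limited.

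**Proposition 3.1.** Every PSS $D$ of $\mathbb R^m$ satisfies $\chi(D)\ge\frac32m^2$.

**Proof.** Normalize the vectors, and write $|D|=\alpha m$ with $\alpha>1$. Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and upper tail.

Following [11], let $X_s$ start at $0$ and move as a standard Brownian motion in the subspace $L_s$ orthogonal to all $d\in D$ with $\langle d,X_s\rangle=1$. This subspace changes at most $m$ times, and $X_s$ stays in the polytope of (2.1).

Each $\langle d,X_s\rangle$ is a continuous martingale with quadratic variation at most $s$. By a time change and the reflection principle, it reaches $1$ before time $s$ with probability at most $2\bar\Phi(s^{-1/2})$. Since $\mathbb E\|X_\theta\|^2=\int_0^\theta\mathbb E\dim L_s\,ds$, every $\theta>0$ gives
$$\frac{\chi(D)}{m^2}\ge\alpha\big(\theta-\alpha G(\theta)\big),\tag{3.11}$$
where
$$G(\theta)=\int_0^\theta2\bar\Phi(s^{-1/2})\,ds=2(\theta+1)\bar\Phi(\theta^{-1/2})-2\sqrt\theta\,\phi(\theta^{-1/2}).$$

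The right-hand side of (3.11) is concave in $\alpha$. With the following choices, it exceeds $\frac32$ at both ends of each interval.

| range of $\alpha$ | $[1,1.9]$ | $[1.9,2.4]$ | $[2.4,4.2]$ | $[4.2,17]$ |
|---|---|---|---|---|
| $\theta$ | 4 | 2 | 1 | 4/9 |
| upper bound on $G(\theta)$ | 1.678 | 0.560 | 0.151 | 0.0204 |

For $\alpha\ge17$, take $\theta=1/(2\ln(8\alpha))$. The bound $2\bar\Phi(x)\le e^{-x^2/2}$ gives $G(\theta)\le\theta/(8\alpha)$. Then (3.11) is at least $7\alpha/(16\ln(8\alpha))>\frac32$. $\square$

## 4 Polling directions on general manifolds

### 4.1 Optimality of intrinsic PSSs

The intrinsic PSS built from $D_\oplus$ has complexity measure $2m^2$ on every manifold. We can now compare it with all other strategies.

**Corollary 4.1.** Let $\mathcal D$ be a PSS of an $m$-dimensional Riemannian manifold $\mathcal M$. Then $\chi_{\mathcal M}(\mathcal D)\ge\frac32m^2$. If some $D_x$ is symmetric, then $\chi_{\mathcal M}(\mathcal D)\ge2m^2$. In particular, projecting a symmetric PSS never gives a smaller complexity measure than intrinsic coordinate directions.

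**Proof.** We have $\chi_{\mathcal M}(\mathcal D)\ge\chi(D_x)$ for every $x$. Apply Proposition 3.1 and Theorem 3.1. $\square$

**Remark 4.1.** The value $2m^2$ cannot always be attained continuously. Suppose that $\mathcal M$ is connected, and that $N$ continuous unit vector fields and their negatives form a family $\mathcal D$ with $2N\,\mathrm{cm}_{\mathcal M}(\mathcal D)^{-2}=2m^2$. By Theorem 3.1, their Gram matrix takes finitely many values, so it is constant. Some $m$ of the fields are then independent everywhere, and $\mathcal M$ must be parallelizable.

### 4.2 Cosine and complexity measures for projected PSSs

For projected coordinate directions, the general estimate in [4] is $\mathrm{cm}_{\mathcal M}\ge1/\sqrt n$. An averaging argument replaces $n$ by $m$.

**Proposition 4.1.** On every $m$-dimensional submanifold $\mathcal M\subset\mathbb R^n$, projected coordinate directions satisfy $\mathrm{cm}_{\mathcal M}\ge1/\sqrt m$ and $\chi_{\mathcal M}\le2nm$.

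**Proof.** Let $v$ be a unit vector in a tangent space $F$. Then $\sum_i\langle v,\mathrm{proj}_Fe_i\rangle^2=1$ and $\sum_i\|\mathrm{proj}_Fe_i\|^2=m$. Some nonzero projection therefore has squared cosine at least $1/m$ with $v$. $\square$

The remaining factor $n$ cannot be removed by a better ambient set, or even by a nonlinear substitute for projection.

**Definition 4.1.** A *continuous polling rule of size $p$* consists of continuous maps $d_1,\dots,d_p$ on the Grassmannian of $m$-dimensional subspaces $F\subset\mathbb R^n$, with $d_i(F)\in F$. We require that the nonzero $d_i(F)$ form a PSS $D(F)$ of $F$. The rule is *symmetric* if its maps come in opposite pairs.

Every PSS $D$ of $\mathbb R^n$ defines such a rule of size $|D|$, through the maps $F\mapsto\mathrm{proj}_Fd$.

We use the following result of Chan, Chen, Frick and Hull [5]. *Let $g_1,\dots,g_m$ be continuous maps on the orthonormal frames $(v_1,\dots,v_m)$ of $\mathbb R^n$. Suppose that $g_j$ takes values in $\mathbb R^{n-j}$, is odd in $v_j$, and is even in each of the other vectors. Then the $g_j$ have a common zero.*

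**Theorem 4.1.** For every continuous polling rule of size $p$, there is a subspace $F$ such that
$$p\,\mathrm{cm}(D(F))^{-2}\ge\tfrac12\,m(2n-m+1).$$
For symmetric rules, the right-hand side can be replaced by $m(2n-m+1)$.

**Proof.** Fix $\gamma>0$ and let $u_i=d_i/\max(\|d_i\|,\gamma)$. These maps are continuous. If necessary, append zero maps so that there are at least $n$ of them.

Consider a frame $(v_1,\dots,v_m)$ with span $F$. Let $b_{ij}=\langle u_i(F),v_j\rangle$, and let $\omega_j$ be the $(n-j+1)$-th largest of the numbers $|b_{ij}|$ as $i$ varies. Define a vector $y_j$ by
$$(y_j)_i=\operatorname{sign}(b_{ij})\max(|b_{ij}|-\omega_j,0).$$
It has at most $n-j$ nonzero entries. It is continuous in the frame, odd in $v_j$, and even in the other vectors.

Let $M_j$ be a Vandermonde matrix with $n-j$ rows and distinct nodes, so that any $n-j$ of its columns are independent. The maps $g_j=M_jy_j$ have a common zero. At that frame every $y_j$ vanishes, so $\max_i|b_{ij}|$ is attained by at least $n-j+1$ indices $i$. Therefore
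$$\sum_{j=1}^m(n-j+1)\max_ib_{ij}^2\le\sum_{i,j}b_{ij}^2=\sum_i\|u_i(F)\|^2\le p .$$
The coefficients on the left sum to $m(2n-m+1)/2$. Hence some unit vector $v\in F$ satisfies
$$\langle u_i(F),v\rangle^2\le\frac{2p}{m(2n-m+1)}\quad\text{for all }i .$$

Let $\gamma\to0$, and pass to a convergent subsequence of the pairs $(F,v)$. At the limit, the same inequality holds for $d_i(F)/\|d_i(F)\|$ whenever $d_i(F)\ne0$. This proves the first claim. For a symmetric rule, apply the argument to one map from each pair, which replaces $p$ by $p/2$. $\square$

**Corollary 4.2.** Let $2\le m<n$, and let $D$ be a PSS of $\mathbb R^n$. Some compact $m$-dimensional submanifold $\mathcal M\subset\mathbb R^n$ satisfies
$$\chi_{\mathcal M}(\mathcal P(D))\ge\tfrac12\,m(2n-m+1).$$
If $D$ is symmetric, the factor $\frac12$ can be omitted.

**Proof.** We may assume that $D$ consists of distinct unit vectors. Let $F$ be given by Theorem 4.1. Since $m\ge2$, there are subspaces $F'$ arbitrarily close to $F$ on which the projections of $D$ are nonzero and have distinct directions.

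Take a round $m$-sphere whose tangent space is $F$ at two opposite poles. Deform it slightly near one pole so that the tangent space there becomes $F'$. One pole then has $|D|$ polling directions, and the other has the cosine measure given by Theorem 4.1. $\square$

Together with Proposition 4.1, this shows that the best worst-case complexity measure of a projected PSS lies between $nm/2$ and $2nm$. Among symmetric ambient sets it equals $2nm\,(1-\mathcal O(m/n))$, so coordinate directions are asymptotically optimal in high codimension.

## 5 Conclusion

We have determined the best symmetric polling sets for infinite families of cardinalities above $2m$. They are orthogonal sums of projected coordinate directions from spheres. Projection can therefore produce an optimal set at individual points. Over all tangent spaces, however, any continuous rule has a complexity measure of order at least $nm$, whereas intrinsic polling achieves $2m^2$.

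We have not proved Theorem 3.2 for every $r\le m/2$. We conjecture that $D(m,r)$ remains optimal throughout that range. Our argument stops at $r$ of order $\sqrt m$, because Lemma 3.3 needs all neighbors of a typical vertex to be nearly integral. The least complexity measure without symmetry also remains open. In even dimension, it lies between $1.5\,m^2$ and $1.91\,m^2$.
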